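# Distributed SignSGD With Half of the Links Inverted: Lower Bounds and the Role of Error Memory

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper studies how far tolerance of sign-inverting network faults can be pushed when the faulty links change at every iteration. Suppose that the workers send the signs of the exact gradient of a smooth non-convex function, and that a random half of the messages is inverted. For every server and every number of workers, we construct a function on which each of $T$ iterates has expected squared gradient norm $\Omega(T^{-2/d})$ in fixed dimension $d$, and at least $\exp(-O(\sqrt{\log T}))$ once $d\ge\sqrt{\log T}$. A server that ignores all messages already attains $O(T^{-1/d})$. On the unit cube, an accuracy inverse-polynomial in $d$ takes exponentially many iterations. In contrast, the workers of DROPSIGNSGD allow convergence in polynomially many iterations even if every message they send may be inverted and rescaled. This last result uses a new server with a reliable, unrestricted downlink. It assumes exact bounded gradients, $d\ge2$, a keep rate strictly between 0 and 1, and a suitably large error-learning rate.

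**INDEX TERMS** Network-fault tolerance, signSGD, lower bounds, error feedback, non-convex optimization.

## I. INTRODUCTION

### A. BACKGROUND

In signSGD with majority vote [2], [3], each worker sends one bit per gradient component. Phong and Phuong [1] introduced the variant DROPSIGNSGD, whose workers drop signs at random and remember what they have not sent. They consider two adversaries. The *rescaling* adversary multiplies the components of a message by positive numbers, and the *sign-inverting* adversary negates a whole message. In their experiments, up to three of seven links are inverted, and these links are redrawn at every iteration.

What happens with a fourth faulty link? Voting fails, but this does not show that optimization fails. The usual argument at one half is that the server cannot distinguish $f$ from $-f$. These functions, however, have the same stationary points. Moreover, the criterion of [1],

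$$\min_{t<T}\mathbf E\|\nabla f(x_t)\|^2, \tag{1}$$

asks for only one good iterate. If the faulty links were fixed, the server could simply trust each worker in turn. Any real obstruction must therefore use faults that move, as those of [1] do.

### B. OUR CONTRIBUTIONS

Let $L$ be the smoothness constant, $\Gamma$ the initial gap, and $N=L\Gamma/\varepsilon^2$. All results concern exact gradients and are summarized in Table 1.

- **A lower bound for all servers.** If a random half of the gradient signs is inverted, reaching $\|\nabla f\|\le\varepsilon$ takes more than $(N/C^k)^{k/2}$ iterations for every $k\le d$, with $C$ an absolute constant (Theorem 1). The complexity thus jumps from $O(\varepsilon^{-2})$ to $\varepsilon^{-\Theta(d)}$ in fixed dimension, and no bound polynomial in $d$ and $N$ exists.
- **An exponential bound on the cube.** Under the same faults, with iterates constrained to $[0,1]^d$, even $2^d$ iterations cannot guarantee a projected gradient below a constant times $d^{-8}$ (Theorem 2).
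- **Error memory removes the barrier.** Let $d\ge2$, let the gradients be bounded by $\omega$, and fix the momentum and a keep rate in $(0,1)$. With a suitable error-learning rate and a reliable, unrestricted downlink, a new server for the unchanged workers of [1] needs $\tilde O(d^{3/2}N\omega/\varepsilon)$ iterations under arbitrary inversion and rescaling of their messages (Theorem 3).

**TABLE 1.** Iterations needed to visit a point with $\|\nabla f\|\le\varepsilon$, for exact gradients and large $N$.

| Worker message | Inverted links | Rescaling? | Iterations |
|---|---|---|---|
| Gradient signs [3], [4] | fewer than half | yes | $O(dN)$ |
| Full gradient (Lemma 4) | any | no | $O(N)$ |
| Gradient signs or full gradient (Theorem 1) | a random half | yes | $N^{\Omega(\min\{d,\log N\})}$ |
| DROPSIGNSGD (Theorem 3) | any | yes | $\tilde O(d^{3/2}N\omega/\varepsilon)$ |

Technically, we construct $K^d$ smooth functions whose sets of nearly stationary points are disjoint. At every point of $\mathbb R^d$, all their gradients fit a single sign pattern, up to an overall inversion.

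The lower bound concerns the information carried by the gradient signs themselves. A worker free to change its message format could expose link inversions by appending a constant component. That remedy is unavailable if the faults strike the gradient before it is encoded, and Theorem 1 then applies to every encoder. Theorem 3 shows that, for faults on the link, DROPSIGNSGD needs no such change.

Section II fixes the model, Section III proves the lower bounds, and Section IV proves the positive results.

### C. RELATED WORKS

Bernstein *et al.* [3] analyzed majority vote against a minority of multiplicative adversaries. Paz *et al.* [4] recently proved convergence against any omniscient minority, and showed that majority vote has the best robustness coefficient among deterministic binary aggregation rules. The decoder of Park and Lee [5] also assumes an honest majority. Beyond one half, known approaches use trusted side information [6] or return a list of answers [7]. Our lower bounds allow the whole list of iterates as the answer.

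The lower bounds for first-order methods [8], for the signSGD iteration [9], and for a Byzantine minority [10] are polynomial in the inverse accuracy. The counterexamples of [11] concern the signSGD update rather than all servers. To our knowledge, no superpolynomial lower bound was known for the problem studied here.

We borrow several ideas. Hollender and Zampetakis [12] obtain unconstrained lower bounds from a periodic function that hides both its minima and its maxima, and we do the same. Lemma 6 is an elementary relative of Alberti's Lusin-type theorem for gradients [13]. Error feedback for gradients goes back to [14]. With a fixed scale it is a sigma-delta modulator, whose description by integer parts [15] and decoding by consistent estimates [16] are classical. The new ingredients are the family with a common sign pattern and the proof that random dropping permits decoding under arbitrary inversions.

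## II. MATHEMATICAL ASSUMPTIONS AND FAULT MODEL

We write $\|\cdot\|$ for the Euclidean norm and $\odot$ for the componentwise product, and set $\mathsf{sign}(0)=1$. The letter $C$ denotes absolute constants that may change between occurrences.

*Assumption 1:* The function $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $f(0)-\inf f\le\Gamma$.

*Assumption 2:* We have $\|\nabla f(x)\|\le\omega$ for all $x$.

*Assumption 3:* At iteration $t$, each of the $M$ workers computes $\nabla f(x_t)$ exactly.

These imply the assumptions of [1] with noise level zero.

A *server* is any measurable, possibly randomized rule that starts at $x_0=0$ and chooses each $x_t$ from the earlier messages. The workers receive $x_t$ without error. When worker $i$ sends $\Delta_{t,i}$, the server receives $\zeta_{t,i}\Delta_{t,i}$ with $\zeta_{t,i}\in\{\pm1\}$, possibly with its components multiplied by positive numbers.

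The inversions are *balanced* if $\zeta_t=(\zeta_{t,1},\dots,\zeta_{t,M})$ is independent of the past and of the server's randomness, and has the same law as $-\zeta_t$. One example inverts each link with probability $1/2$. Another inverts a set drawn uniformly from those of size $\lfloor M/2\rfloor$ or $\lceil M/2\rceil$, which for $M=7$ means three or four links. In the *balanced sign model*, the server receives

$$\zeta_{t,i}\,\mathsf{sign}(\nabla f(x_t)),\qquad 1\le i\le M,$$

with balanced inversions.

Two elementary upper bounds serve for comparison. First, if fewer than half of the links are inverted, a vote recovers $\mathsf{sign}(\nabla f(x_t))$. While $\|\nabla f\|>\varepsilon$, a sign step with learning rate $\varepsilon/(Ld)$ lowers $f$ by at least $\varepsilon^2/(2Ld)$. Hence $2dN+1$ iterates suffice.

Second, a minimizer of $f(x)+\frac\varepsilon2\|x\|$ satisfies $\|x\|\le2\Gamma/\varepsilon$ and $\|\nabla f(x)\|\le\varepsilon/2$. That ball has an $\varepsilon/(2L)$-net of at most $(1+8N)^d$ points. By visiting such a net, a server that reads no messages makes (1) at most $O(L\Gamma T^{-1/d})$.

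## III. THE HARD FUNCTIONS AND THE LOWER BOUNDS

A vector $g$ is *aligned* with a pattern $\pi\in\{\pm1\}^k$ if $\pi\odot g\ge0$. It *fits* $\pi$ if $g$ or $-g$ is aligned with $\pi$. A vector with only one nonzero component fits every pattern.

Our functions are triangle waves in the first coordinate, flattened near their hidden extrema. There a wave in the second coordinate takes over, and so on. At a handover, two partial derivatives are nonzero, and their relative sign could reveal the way downhill. We prevent this by handing over to rising and falling waves at different distances from the extremum.

In the construction, subscripts on $x$ denote coordinates. Fix integers $k,K\ge1$ and put

$$R=4k+2,\qquad H=2R(K+1),\qquad r_j=2j,\qquad R_j=R-2j.$$

Then $H\le24kK$, and for $1\le j\le k$,

$$r_{j+1}-1=r_j+1\le R_j-1=R_{j+1}+1. \tag{2}$$

**Sites.** The *sites* of a label $a\in\{1,\dots,K\}$ are the points of $2Ra+H\mathbb Z$. Fix $v\in\{1,\dots,K\}^k$. Write $x_l=iH+u_l$ with $i\in\mathbb Z$ and $0\le u_l<H$, and set $\kappa_l=(-1)^i$. Let $\rho_l$ be the distance from $x_l$ to the sites of $v_l$, and define

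$$s_l=\begin{cases}-\kappa_l,&u_l<2Rv_l,\\ \kappa_l,&u_l\ge2Rv_l.\end{cases}$$

As a function of $x_l$, the sign $s_l$ changes only at the sites of $v_l$, and a shift by $H$ negates it. Sites of different labels are at least $2R$ apart, so the sets

$$S_v=\{x:\rho_l<R\text{ for all }l\le k\}$$

are pairwise disjoint.

**Waves and cutoffs.** Fix a smooth nonincreasing $\chi$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. For $2\le r\le R-2$, define $\theta_{l,r}(x_l)$ by

$$\theta_{l,r}(0)=0,\qquad \theta_{l,r}'=s_l\,\bigl(1-\chi(\rho_l-r+1)\bigr).$$

This function is smooth, $2H$-periodic, and bounded in absolute value by $H$. Its derivative is 0 when $\rho_l\le r-1$ and $s_l$ when $\rho_l\ge r$. At level $j$ we use

$$G_r=\prod_{l<j}\chi(\rho_l-r),\qquad \Theta_r=\sum_{l<j}\theta_{l,r},\qquad h=\theta_{j,2},$$

$$\varphi=\chi(\rho_j-R_j),\qquad \psi=(1-\chi(u_j))\,\chi(u_j-2Rv_j-R_j+1).$$

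Both $\varphi$ and $\psi$ are smooth $H$-periodic functions of $x_j$ with values in $[0,1]$. Their definitions give

$$\varphi<1\ \text{ or }\ \psi<1\quad\Longrightarrow\quad\rho_j>R_j-1, \tag{3}$$

$$u_j\ge2Rv_j\quad\Longrightarrow\quad\psi(1-\varphi)=0. \tag{4}$$

**The recursion.** Let the domain $\mathcal D$ be $\mathbb R^k$ or $(1,H)^k$, and let $\Omega_j=\{x\in\mathcal D:\rho_l<R\text{ for all }l<j\}$. Starting from $F_{k+1}=0$, define on $\Omega_j$

$$\begin{aligned}
X_1&=G_{r_j}h+E_1+\Theta_{r_j},\\
X_2&=\varphi F_{j+1}+(1-\varphi)X_1+E_2,\\
X_3&=G_{R_j}X_2+E_3+\Theta_{R_j},\\
F_j&=\psi X_3+(1-\psi)h+E_4.
\end{aligned}\tag{5}$$

Here $F_{j+1}$ is taken to be zero outside $\Omega_{j+1}$. The product $\varphi F_{j+1}$ is smooth because $\varphi=0$ when $\rho_j\ge R-1$. The hard function is $F^v=F_1$.

Apart from its $\Theta$ term, line $i$ of (5) has the form $\Lambda U+(1-\Lambda)V+E_i$. Here $\Lambda$ is a product of one-variable cutoffs, and $V=0$ in lines 1 and 3. Put

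$$D_i=(U-V)\nabla\Lambda+\nabla E_i.$$

We call the smooth offset $E_i$ *admissible* if, for every $l$, we have $s_l(D_i)_l\ge0$, and $(D_i)_l=0$ wherever the factor of $\Lambda$ in $x_l$ is absent or has zero derivative. Lemma 3 provides admissible offsets. Lemmas 1 and 2 hold for any admissible choice.

Differentiating (5) gives

$$\nabla F_j=w\,\nabla F_{j+1}+\gamma,\qquad w=\psi\,G_{R_j}\varphi\in[0,1], \tag{6}$$

where

$$\begin{aligned}\gamma={}&D_4+(1-\psi)\nabla h+\psi\,(D_3+\nabla\Theta_{R_j})+\psi G_{R_j}D_2\\&+\psi G_{R_j}(1-\varphi)\bigl(D_1+\nabla\Theta_{r_j}+G_{r_j}\nabla h\bigr).\end{aligned}\tag{7}$$

Let $\tau_j=\max_{l<j}\rho_l$, with $\tau_1=0$. A cutoff has zero derivative wherever it equals 0 or 1, so inspection of (7) gives three facts.

- **(a)** We have $s_l\gamma_l\ge0$ for $l\le j$, and $\gamma_l=0$ for $l>j$.
- **(b)** If $l<j$ and $\gamma_l\ne0$, then either $\rho_l>R_j-1$, or both $\rho_l>r_j-1$ and $\psi(1-\varphi)>0$.
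- **(c)** If $\gamma_j\ne0$, then one of the following holds: $\psi<1$; or $\tau_j<R_j+1$ and $0<\varphi<1$; or $\tau_j<r_j+1$ and $\varphi<1$.

**Lemma 1 (Location of Stationary Points):** *On $\Omega_j$ we have $s_l\partial_lF_j\ge0$ for all $l$, and $\partial_lF_j=0$ whenever $l<j$ and $\rho_l\le r_j-1$. Moreover, $\|\nabla F^v\|\ge1/\sqrt k$ on $\mathcal D\setminus S_v$.*

*Proof:* The first two claims follow from (a), (b), (2) and (6) by downward induction on $j$.

For the last claim, let $s=(s_1,\dots,s_k)$. If $G_r<1$, then $\rho_l>r$ for some $l<j$. Hence $\langle s,\nabla\Theta_r\rangle\ge1-G_r$ everywhere. By (3), $\langle s,\nabla h\rangle=1$ whenever $\varphi<1$ or $\psi<1$. Therefore (7) gives

$$\langle s,\gamma\rangle\ge(1-\psi)+\psi(1-G_{R_j})+\psi G_{R_j}(1-\varphi)=1-w.$$

Given $x\notin S_v$, take the first $j$ with $\rho_j\ge R$. At that level $w=0$, so $\langle s,\nabla F_j\rangle\ge1$. By (6), this inequality passes to $F_{j-1},\dots,F_1$. Finally, $\|s\|=\sqrt k$. ■

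**Lemma 2 (Common Sign Pattern):** *For every $x\in\mathcal D$, there is a pattern $\pi(x)$ that all $K^k$ gradients $\nabla F^v(x)$ fit. The map $\pi$ can be chosen Borel.*

*Proof:* Fix $x$. We prove the following statement by downward induction on $j$.

> For each prefix $(v_1,\dots,v_{j-1})$ with $x\in\Omega_j$, there is a pattern $\pi$ with $\pi_l=s_l$ for $l<j$ such that $\nabla F_j(x)$ fits $\pi$ for every completion $v$. If $\tau_j\ge R_j+1$, all these gradients are aligned with $\pi$.

The statement is trivial for $j=k+1$. Let $j\le k$, and note that $u_j$, $\kappa_j$ and $\tau_j$ do not depend on the completion. Components of $\pi$ left unspecified below are arbitrary.

*Case 1: $u_j\le1$.* Every completion has $s_j=-\kappa_j$ and $\rho_j\ge R$, so $w=0$. By (a), the choice $\pi_j=-\kappa_j$ aligns all gradients.

*Case 2: $u_j>1$ and $\tau_j\ge R_j+1$.* Again $w=0$. By (c), $\gamma_j\ne0$ requires $\psi<1$. As $u_j>1$, this forces $u_j>2Rv_j$, so $s_j=\kappa_j$. The choice $\pi_j=\kappa_j$ aligns all gradients.

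*Case 3: $u_j>1$ and $\tau_j<R_j+1$.* Only fitting is required. We divide the completions into three classes.

- A *right* completion has $\rho_j\ge R$ and $u_j>2Rv_j$. Then $\psi=0$ and $\nabla F_j=\nabla h$, which fits every pattern.
- A *left* completion has $\rho_j\ge R$ and $u_j<2Rv_j$. Then $\psi=1$, $\varphi=0$, $s_j=-\kappa_j$ and $\nabla F_j=\gamma$. By (c), $\gamma_j=0$ unless $\tau_j<r_j+1$.
- A *near* completion has $\rho_j<R$. All near completions share one label $v_j=a$.

If there are no near completions, take $\pi_j=-\kappa_j$. Otherwise, let $\pi'$ be the pattern given by induction for the prefix $(v_1,\dots,v_{j-1},a)$.

Every near gradient fits $\pi'$. If $\gamma=0$, this follows from (6). If $\gamma\ne0$, then (b), (c) and (3) give

$$\tau_{j+1}>R_j-1=R_{j+1}+1.$$

Thus $\nabla F_{j+1}$ is aligned with $\pi'$, and by (a) and (6) so is $\nabla F_j$.

Every left gradient is also aligned with $\pi'$, unless $\tau_j<r_j+1$ and $\pi'_j=\kappa_j$. Outside this situation, take $\pi=\pi'$.

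In the remaining situation, $\pi'_j=\kappa_j$ means $u_j\ge2Ra$. Consider a near completion and an index $l<j$. By (2), (4) and (b), we have $\gamma_l=0$. Since $\rho_l<r_{j+1}-1$, Lemma 1 gives $\partial_lF_{j+1}=0$. Hence all near gradients vanish in their first $j-1$ components. They therefore also fit

$$\pi=(\pi'_1,\dots,\pi'_{j-1},-\pi'_j,\dots,-\pi'_k).$$

This pattern has $\pi_j=-\kappa_j$, so the left gradients are aligned with it. The induction is complete.

The case $j=1$ is the lemma. Fitting a given pattern is a closed condition on $x$, so taking the lexicographically first valid pattern gives a Borel map. ■

For a smooth function $U$, let $|U|_*$ be the supremum of the absolute values of $U$ and of its first and second partial derivatives.

**Lemma 3 (Size of the Functions):** *Admissible offsets exist with $|F^v|_*\le C^kK$ when $\mathcal D=\mathbb R^k$, and with $|F^v|_*\le Ck^5K$ when $\mathcal D=(1,H)^k$.*

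*Proof:* See the Appendix. ■

Lemma 2 says that the messages do not depend on $v$, except through partial derivatives that vanish. A small perturbation removes this exception, and Lemma 1 then leaves the server with $K^k$ places to search.

**Theorem 1 (Lower Bound on $\mathbb R^d$):** *There is an absolute constant $C$ with the following property. Let $L,\Gamma>0$, $M,T\ge1$ and $1\le k\le d$. For every server in the balanced sign model, there is a function $f$ satisfying Assumptions 1 and 2 with $\omega=\sqrt{2L\Gamma}$ such that, with probability at least $3/4$,*

$$\min_{t<T}\|\nabla f(x_t)\|^2>\frac{L\Gamma}{C^k\,T^{2/k}}. \tag{8}$$

*In particular, (1) is at least $3/4$ of the right-hand side.*

*Proof of Theorem 1:* Take $K=\lceil8T^{1/k}\rceil$, so that $K^k\ge8T$. Let $B\ge1$ be the bound of Lemma 3 for $\mathcal D=\mathbb R^k$. Regard $F^v$ and $S_v$ as objects on $\mathbb R^d$ that ignore the last $d-k$ coordinates, and extend $\pi$ by ones. Put

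$$\alpha=\frac{\Gamma}{4B},\qquad\lambda=\sqrt{\frac{k\Gamma}{2L}}.$$

Consider a reference run in which the server receives $\zeta_{t,i}\,\pi(x_t/\lambda)$. Let $\nu$ be the sum over $t<T$ of the laws of $x_t/\lambda$ in this run. This measure has mass $T$ and does not depend on $v$. Since the sets $S_v$ are disjoint, we can fix $v$ with $\nu(S_v)\le1/8$.

Choose a Borel sign $o(y)\in\{\pm1\}$ such that $\nabla F^v(y)$ is aligned with $o(y)\pi(y)$. Lemma 6 gives a smooth, compactly supported $\Phi$ and a set $Z$ with

$$\nu(\mathbb R^d\setminus Z)\le1/8,\qquad\nabla\Phi=o\pi\ \text{ on }Z.$$

Let $\tilde F=F^v+\delta\Phi$. For every $\delta>0$, all partial derivatives of $\tilde F$ are nonzero on $Z$, and $\mathsf{sign}(\nabla\tilde F)=o\pi$ there. By Lemmas 1 and 3, a small enough $\delta$ also gives

$$|\tilde F|\le2B,\qquad\|\nabla^2\tilde F\|_{\rm op}\le2kB,\qquad\|\nabla\tilde F\|>\frac1{2\sqrt k}\ \text{ outside }S_v.$$

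Define $f(x)=\alpha\tilde F(x/\lambda)$. Its smoothness constant is at most $2kB\alpha/\lambda^2=L$, and $\sup f-\inf f\le\Gamma$. A gradient step of size $1/L$ lowers $f$ by at least $\|\nabla f\|^2/(2L)$, so $\|\nabla f\|^2\le2L\Gamma$ everywhere.

Now consider a second run, with messages $\zeta_{t,i}\,o(x_t/\lambda)\,\pi(x_t/\lambda)$. Since the inversions are balanced, the conditional law of $o(x_t/\lambda)\zeta_t$ given the past is the law of $\zeta_t$. The iterates of the second run thus have the same law as those of the reference run. With probability at least $3/4$, all its points $x_t/\lambda$, $t<T$, lie in $Z\setminus S_v$.

On this event, the true run on $f$ with the same random choices coincides with the second run, by induction on $t$. Each of its iterates then satisfies

$$\|\nabla f(x_t)\|^2>\frac{\alpha^2}{4k\lambda^2}=\frac{L\Gamma}{32k^2B^2}.$$

As $B\le9C^kT^{1/k}$, enlarging $C$ gives (8). ■

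Taking $k=d$ gives the rate $\Omega(T^{-2/d})$ for fixed $d$. Thus the rate $T^{-1/2}$ stated in [1] is out of reach in this model for every $d\ge5$. If $T\ge2$ and $d\ge\sqrt{\log T}$, the choice $k=\lceil\sqrt{\log T}\rceil$ gives $L\Gamma\exp(-O(\sqrt{\log T}))$. Equivalently, accuracy $\varepsilon$ requires $T>(N/C^k)^{k/2}$. For $N\ge C^2$ and $k=\min\{d,\lfloor\log N/(2\log C)\rfloor\}$, this is at least $N^{k/4}$.

On the event used in the proof, no partial derivative vanishes at any iterate. Theorem 1 therefore also holds for full-gradient messages when the adversary rescales every nonzero component to magnitude one. If both faults act on each gradient before the worker processes it, the server can simulate that processing. The theorem then covers every encoder, including DROPSIGNSGD.

The factor $C^k$ in (8) comes from hiding maxima as well as minima. On $Q=[0,1]^d$ only minima need to be hidden. Define the projected gradient $\nabla_Qf$ by replacing $\partial_lf$ with $\min\{\partial_lf,0\}$ where the $l$-th coordinate is 0, and with $\max\{\partial_lf,0\}$ where it is 1.

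**Theorem 2 (Lower Bound on the Cube):** *Let $d,M,T\ge1$. For every server in the balanced sign model whose iterates lie in $Q$, there is a function $f$ on $Q$ with 1-Lipschitz gradient and $\|\nabla f\|\le1$ such that, with probability at least $3/4$,*

$$\min_{t<T}\|\nabla_Qf(x_t)\|>\frac1{Cd^8\,T^{2/d}}.$$

*Proof of Theorem 2:* Take $k=d$, $K=\lceil8T^{1/d}\rceil$ and $\mathcal D=(1,H)^d$, and let $B=Cd^5K$ be the bound of Lemma 3. Map $Q$ onto $[2,H-1]^d$ by $y=2\cdot\mathbf 1+(H-3)x$. Repeat the preceding proof with $y$ in place of $x/\lambda$, taking $\delta$ so small that also $\|\delta\nabla\Phi\|<1/(2\sqrt d)$. Set

$$f(x)=\frac{\tilde F(y)}{2dB(H-3)^2}.$$

The gradient and Hessian of $f$ have norm at most one.

By Lemma 1, $\partial_lF^v\le0$ where $y_l=2$, and $\partial_lF^v\ge0$ where $y_l=H-1$. Projection therefore leaves $\nabla F^v$ unchanged. It is also 1-Lipschitz as a function of the gradient. Whenever $y\notin S_v$, we conclude that

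$$\|\nabla_Qf(x)\|>\frac1{4d^{3/2}BH}\ge\frac1{Cd^8K^2}.$$

The same coupling keeps all $T$ points outside $S_v$ with probability at least $3/4$. ■

For comparison, suppose that fewer than half of the links are inverted, and take projected sign steps with learning rate $\varepsilon/(4d)$. If the new point has $\|\nabla_Qf\|>\varepsilon$, then the old gradient has norm at least $3\varepsilon/4$ on the coordinates that moved a full step. Thus $f$ fell by at least $\varepsilon^2/(8d)$, and $O(d^{3/2}/\varepsilon^2)$ iterations suffice. On the cube, the complexity therefore passes from polynomial to exponential at one half.

## IV. TOLERANCE OF ARBITRARILY MANY FAULTY LINKS

The servers in this section listen to a single worker, any of whose messages may be inverted.

### A. TOLERANCE WITH GRADIENT MAGNITUDES

Suppose that a routine $\mathsf{Est}(x)$ returns a vector within $\varepsilon/8$ of $\nabla f(x)$ or of $-\nabla f(x)$. Continuity then carries the orientation from one point to the next, so only the first sign has to be guessed.

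**Algorithm 1** Descent From Estimates of Unknown Orientation

1. Compute $\hat g=\mathsf{Est}(0)$.
2. For each $g_0\in\{\hat g,-\hat g\}$, set $y_0=0$, and for $i=0,\dots,\lfloor7N\rfloor$ do the following.
   - If $\|g_i\|\le7\varepsilon/8$, return $y_i$.
   - Otherwise, if $i<\lfloor7N\rfloor$, set $y_{i+1}=y_i-\frac{\varepsilon}{4L}\frac{g_i}{\|g_i\|}$ and $g_{i+1}=\pm\mathsf{Est}(y_{i+1})$, with the sign chosen so that $\langle g_{i+1},g_i\rangle\ge0$.

**Lemma 4 (Tracking the Orientation):** *Under Assumption 1, Algorithm 1 makes at most $14N+1$ calls to $\mathsf{Est}$ and returns a point with $\|\nabla f\|\le\varepsilon$.*

*Proof:* The number of calls is immediate, and any returned point has gradient norm at most $7\varepsilon/8+\varepsilon/8$.

One of the two runs starts with $\|g_0-\nabla f(0)\|\le\varepsilon/8$. Suppose that $\|g_i-\nabla f(y_i)\|\le\varepsilon/8$ and that the run does not stop at $y_i$. The correctly oriented estimate at $y_{i+1}$ is within $\varepsilon/8+\varepsilon/4+\varepsilon/8<\|g_i\|$ of $g_i$. Its inner product with $g_i$ is positive, so it is selected. By smoothness, the step lowers $f$ by at least

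$$\frac{\varepsilon}{4L}\cdot\frac{3\varepsilon}4-\frac{\varepsilon^2}{32L}=\frac{5\varepsilon^2}{32L}.$$

More than $7N$ such steps would lower $f$ by more than $\Gamma$. Hence this run stops. ■

### B. TOLERANCE WITH ERROR MEMORY

A DROPSIGNSGD worker [1] has momentum $\mu\in[0,1)$, error-learning rate $c$ and keep rate $\beta$. Starting from zero momentum and zero error, it computes

$$\begin{aligned}m_t&=\mu m_{t-1}+\nabla f(x_t),& b_t&=\mu m_t+\nabla f(x_t),& p_t&=b_t+e_t,\\ \Delta_t&=\mathsf{mask}_t\odot\mathsf{sign}(p_t),& e_{t+1}&=p_t-c\Delta_t,\end{aligned}\tag{9}$$

and sends $\Delta_t$. The mask entries are independent Bernoulli($\beta$) variables known to the server. Whatever the two adversaries do, the server recovers the unordered pair $\{\Delta_t,-\Delta_t\}$. Our server uses only these pairs and the masks, so the adversaries have no influence on it. Put

$$q=\min\{\beta,1-\beta\},\qquad\bar\omega=\frac{3\omega}{(1-\mu)^2}.$$

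To compute $\mathsf{Est}(x)$, the server holds $x$ fixed for a block of $n$ iterations, renumbered $1,\dots,n$. With $g=\nabla f(x)$, solving the momentum recursion gives

$$b_t=\frac g{1-\mu}+\mu^t\xi,\qquad\|g\|_\infty\le\omega,\qquad\|\xi\|_\infty\le\frac{2\omega}{1-\mu}, \tag{10}$$

for a vector $\xi$ fixed at the start of the block. In particular, $\|b_t\|_\infty\le\bar\omega$ and $\sum_t\mu^t\|\xi\|_\infty\le\bar\omega$.

A *candidate* is a triple $(e'_1,g',\xi')$ obeying the bounds in (10). With the actual masks, it generates sequences $b'_t,p'_t,\Delta'_t$. A run is *tame* if all components of $p_t$ for $t\le n$, and of $p_t+b_{t+1}$ for $t<n$, lie in $[-2c,2c)$. A candidate is *consistent* if its run is tame and $\Delta'_t\in\{\Delta_t,-\Delta_t\}$ for all $t$. The server returns $g'$ from a consistent candidate chosen by a fixed rule, or zero if there is none.

**Lemma 5 (Decoding Under Inversions):** *Let $d\ge2$, $0<\beta<1$ and $c\ge3\bar\omega$. Let $\ell=\lceil72c\sqrt d/\varepsilon\rceil+3$ and $n=J(\ell+1)$ for an integer $J\ge2$. Call a candidate bad if both $\|g'-g\|$ and $\|g'+g\|$ exceed $\varepsilon/8$. Given the state at the start of the block, the probability that the true run is tame and some bad candidate is consistent is at most $(Cn^6)^d\exp(-q^4(J-2))$.*

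*Proof:* See the Appendix. ■

**Theorem 3 (Tolerance of DROPSIGNSGD Workers):** *Suppose that Assumptions 1–3 hold. Let $d\ge2$, $0<\beta<1$, $0<\varepsilon\le\omega$ and $0<\delta<1$, and put $Y=d(N+1)\bar\omega/(q\varepsilon\delta)$. There are an error-learning rate $c=O(\bar\omega\beta^{-1}\log Y)$ and a server for the workers (9) with the following property. Under arbitrary inversion and rescaling of the workers' messages, the server stops within*

$$O\!\left(\frac{d^{3/2}(N+1)\,\bar\omega}{q^5\,\varepsilon}\log^2Y\right)$$

*iterations, and with probability at least $1-\delta$ it returns a point with $\|\nabla f\|\le\varepsilon$.*

*Proof of Theorem 3:* For a large absolute constant $C_0$, set

$$\lambda=C_0\log Y,\qquad\ell_0=\lceil\lambda/\beta\rceil,\qquad c=(\ell_0+2)\bar\omega,\qquad J=\lceil d\lambda/q^4\rceil+2.$$

Run Algorithm 1 with blocks of the length $n$ given in Lemma 5. This takes at most $T=(14N+1)n$ iterations, which is the stated bound.

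Except with probability $dTe^{-\lambda}$, each component is transmitted at least once in any $\ell_0$ consecutive iterations. On this event, follow one component from a time when its error has magnitude at most $c$, as it does initially. Up to and including its next transmission, both $|p_t|$ and $|p_t+b_{t+1}|$ are at most $c+(\ell_0+1)\bar\omega<2c$. The transmission then returns the error to $[-c,c]$. Hence the true run is tame in every block, and the true triple is a consistent candidate.

By Lemma 5, every call to $\mathsf{Est}$ is accurate except with total probability at most

$$dTe^{-\lambda}+(14N+1)\bigl(Cn^6e^{-\lambda}\bigr)^d.$$

Since $Y\ge4$ and $n\le T\le C\lambda^2Y^5$, this is at most $1/Y\le\delta$ when $C_0$ is large enough. Lemma 4 completes the proof. ■

The functions of Theorem 1 have $\omega/\varepsilon=\sqrt{2N}$. For fixed $\beta$ and $\mu$, Theorem 3 solves them in $\tilde O((dN)^{3/2})$ iterations, whereas plain signs need $N^{\Omega(\min\{d,\log N\})}$.

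## V. CONCLUSION

When the inverted links move, one half is the limit of polynomial-rate optimization from exact gradient signs, for every server and any number of workers. Under the assumptions of Theorem 3, the error memory and random dropping of DROPSIGNSGD carry enough redundancy to withstand inversions on all uplinks.

Three questions remain open. In fixed dimension, the optimal rate lies between $T^{-2/d}$ and $T^{-1/d}$. On $\mathbb R^d$ with $N$ polynomial in $d$, our bound is quasi-polynomial, and we do not know whether it can be made exponential. Finally, Theorem 3 does not cover stochastic gradients.

## AUXILIARY LEMMA

**Lemma 6:** *Let $\nu$ be a finite Borel measure on $\mathbb R^d$, and let $\varsigma:\mathbb R^d\to\{\pm1\}^d$ be Borel. There are a compact set $Z$ and a smooth, compactly supported $\Phi$ such that $\nu(\mathbb R^d\setminus Z)\le1/8$ and $\nabla\Phi=\varsigma$ on $Z$.*

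*Proof:* By inner regularity, there are compact sets $Z_a\subset\varsigma^{-1}(a)$, for $a\in\{\pm1\}^d$, whose union $Z$ misses mass at most $1/8$. These sets are disjoint. Choose smooth functions $\eta_a$ with disjoint compact supports such that $\eta_a=1$ near $Z_a$. Then take $\Phi(y)=\sum_a\eta_a(y)\langle a,y\rangle$. ■

## PROOF OF LEMMA 3

A partial derivative of order at most two differentiates at most two factors of $G_r$. Hence $|G_r|_*$, $|\varphi|_*$ and $|\psi|_*$ are bounded by an absolute constant. Also $|h|_*,|\Theta_r|_*\le CkH$.

**The domain $\mathbb R^k$.** In each line of (5), let $A=\sup|U-V|$.

Consider lines 1 and 3. On a connected component of $\Omega_j$, each $\kappa_l$ with $l<j$ is constant. Write $G_r=G^+G^-$, where $G^\pm$ collects the factors with $\kappa_l=\pm1$. Then $s_l\partial_lG^+\le0$ and $s_l\partial_lG^-\ge0$. The offset $E_i=A(G^--G^+)$ gives, for $l<j$,

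$$(D_i)_l=\begin{cases}(UG^--A)\,\partial_lG^+,&\kappa_l=1,\\(UG^++A)\,\partial_lG^-,&\kappa_l=-1.\end{cases}$$

The other components vanish, so $E_i$ is admissible.

In lines 2 and 4, the cutoff $\Lambda$ is $\varphi$ or $\psi$. Take

$$E_i=A\int_0^{x_j}s_j\,|\Lambda'|.$$

Then $s_j(D_i)_j=s_j(U-V)\Lambda'+A|\Lambda'|\ge0$. This vanishes where $\Lambda'=0$, and the other components of $D_i$ are zero. The integrand is smooth, because $\Lambda$ has two separate monotone transitions per period, both away from the sites of $v_j$. A shift by $H$ negates the integrand, so the integral is $2H$-periodic and bounded by 4 in absolute value.

In all four lines, $|E_i|_*\le CA$. The product rule now gives $|F_j|_*\le C(|F_{j+1}|_*+kH)$. Iterating and using $H\le24kK$ yields $|F_1|_*\le C^kK$.

**The domain $(1,H)^k$.** Here every cutoff satisfies $s_l\partial_l\Lambda\le0$. An offset $E_i=-A\Lambda$ gives $D_i=(U-V-A)\nabla\Lambda$, so it is admissible whenever $U-V\le A$.

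Put $P=kH$, so that $|h|,|\Theta_r|\le P$. Use $A=P$ in lines 1 and 3, and $A=4P$ in lines 2 and 4. If $F_{j+1}\le P$, then successively

$$-3P\le X_1\le P,\qquad X_2\le P,\qquad X_3\le P,\qquad F_j\le P.$$

By induction, $U-V\le A$ holds in every line.

With these offsets, $F_j=w_jF_{j+1}+W_j$, where $w_j$ is the weight in (6), $|w_j|_*\le C$ and $|W_j|_*\le CP$. Thus

$$F_1=\sum_{j=1}^kw_1\cdots w_{j-1}W_j.$$

Since $0\le w_j\le1$, each product of weights has $|\cdot|_*\le Ck^2$. Therefore $|F_1|_*\le Ck^3P\le Ck^5K$. ■

## PROOF OF LEMMA 5

**Reduction to finitely many candidates.** Define, componentwise,

$$\Sigma_t=e_1+\sum_{i\le t}b_i,\qquad z_t=\lfloor p_t/c\rfloor+\tfrac12,\qquad a_t=\lfloor\Sigma_{t+1}/c\rfloor-\lfloor\Sigma_t/c\rfloor.$$

We have $p_t-\Sigma_t\in c\mathbb Z^d$ and $\mathsf{sign}(p_t)=\mathsf{sign}(z_t)$. Hence

$$z_{t+1}=z_t+a_t-\mathsf{mask}_t\odot\mathsf{sign}(z_t). \tag{11}$$

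The *carries* $a_t$ have components in $\{-1,0,1\}$ and do not depend on the masks. Tameness says that $z_t$ and $z_t+a_t$ have components in $\{\pm\frac12,\pm\frac32\}$.

The *type* of a candidate is the sequence $(\lfloor\Sigma'_t/c\rfloor)_{t\le n}$. Together with the masks, it determines $z'_t$, $\Delta'_t$ and tameness. A tame candidate has $\|\Sigma'_1\|_\infty\le2c$, so we consider only such candidates. In each component, $\Sigma'_t$ is linear in three real parameters. The type is determined by the position of these parameters relative to the planes $\Sigma'_t=ic$, with $t\le n$ and $|i|\le n+2$. These $O(n^2)$ planes divide $\mathbb R^3$ into $O(n^6)$ faces, so there are at most $(Cn^6)^d$ types. It suffices to prove the bound $\exp(-q^4(J-2))$ for one fixed bad candidate.

**Rigid iterations.** Let $o_{t,j}=\mathsf{sign}(z_{t,j})\,\mathsf{sign}(z'_{t,j})$. Call iteration $t<n$ *rigid* if $o_{t+1,j}$ takes a single value for all components $j$ and both possible values of $\mathsf{mask}_{t,j}$. Rigidity is determined by the masks before iteration $t$.

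Suppose that $t$ is not rigid. As $d\ge2$, there are distinct components $i,j$ and values of their masks at $t$ for which $o_{t+1,i}\ne o_{t+1,j}$. With conditional probability at least $q^4$, those values occur and both components are transmitted at $t+1$. This produces a *mismatch*, meaning $\Delta'_{t+1}\notin\{\Delta_{t+1},-\Delta_{t+1}\}$.

Divide the block into $J$ windows of $\ell+1$ iterations. By (10), the first components of $b_t$ and $b'_t$ are monotone in $t$. Call a window *regular* if neither takes both positive and negative values in it. At least $J-2$ windows are regular, and which ones they are does not depend on the masks.

**Claim.** If both runs are tame, every regular window has a non-rigid iteration among its first $\ell$.

Number the window $0,\dots,\ell$, and suppose that $0,\dots,\ell-1$ are rigid. For $t\ge1$, all $o_{t,j}$ then equal one sign $o_t$. Call $t\in\{1,\dots,\ell-1\}$ a *switch* if $o_{t+1}\ne o_t$. We first show that switches soon cease, looking only at the first component.

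Since the window is regular and $c\ge3\bar\omega$, each run has at most one nonzero carry in any three consecutive iterations. Taking the mask to be zero in (11) shows that a switch requires a nonzero carry in one of the two runs. Thus one of the iterations $1,2,3$ is not a switch.

Next let $2\le t\le\ell-2$, and suppose that $t-1$ is not a switch. We show that $t$ is not a switch either. Recursion (11) is invariant under negating $z$ and $a$, so we may assume that $z_{t-1},z'_{t-1}>0$. By tameness,

$$u=z_{t-1}+a_{t-1}\quad\text{and}\quad u'=z'_{t-1}+a'_{t-1}$$

lie in $\{-\frac12,\frac12,\frac32\}$. By rigidity, $u$ and $u'$ have the same sign, and so do $u-1$ and $u'-1$. Therefore $u=u'$, and hence $z_t=z'_t$.

Negating both runs if necessary, assume that $z_t=z'_t>0$. If $t$ were a switch, then $z_t+a_t$ and $z_t+a'_t$ would have opposite signs both before and after subtracting 1. This forces $z_t=\frac12$ and $\{a_t,a'_t\}=\{-1,1\}$. Consequently $a_{t+1}=a'_{t+1}=0$, and

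$$\{z_{t+1},z'_{t+1}\}=\{-\tfrac12,\tfrac32\}\quad\text{or}\quad\{-\tfrac32,\tfrac12\}.$$

From either state, mask value 0 leaves the signs opposite, while mask value 1 makes them equal. This contradicts the rigidity of $t+1$.

It follows that $o_t$ equals a constant $o$ for $3\le t\le\ell-1$. At these times $\Delta'_t=o\Delta_t$ in all components, so

$$(p'_\ell-op_\ell)-(p'_3-op_3)=\sum_{t=4}^{\ell}(b'_t-ob_t).$$

Tameness and (10) give

$$(\ell-3)\,\|g'-og\|_\infty\le8c+2\bar\omega\le9c.$$

By the choice of $\ell$, we get $\|g'-og\|\le\varepsilon/8$. This is impossible for a bad candidate, which proves the claim.

**Conclusion.** For a regular window, consider the event that it has a non-rigid iteration among its first $\ell$ but contains no mismatch. This event is determined by the masks up to the end of the window. Conditioning at the first non-rigid iteration shows that its probability, given all earlier windows, is at most $1-q^4$.

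If the true run is tame and the candidate is consistent, the claim shows that this event occurs in every regular window. The probability of that is at most $(1-q^4)^{J-2}\le\exp(-q^4(J-2))$. ■

## REFERENCES

[1] L. T. Phong and T. T. Phuong, "Distributed SignSGD with improved accuracy and network-fault tolerance," *IEEE Access*, vol. 8, 2020, doi: 10.1109/ACCESS.2020.3032637.

[2] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar, "signSGD: Compressed optimisation for non-convex problems," in *Proc. ICML*, 2018.

[3] J. Bernstein, J. Zhao, K. Azizzadenesheli, and A. Anandkumar, "signSGD with majority vote is communication efficient and fault tolerant," in *Proc. ICLR*, 2019.

[4] H. Paz, A. Danjou, and E. M. El Mhamdi, "Robust binary-compressed communication in distributed learning and the optimality of SignSGD," 2026, *arXiv:2612.02170*.

[5] C. Park and N. Lee, "SignSGD with federated defense: Harnessing adversarial attacks through gradient sign decoding," in *Proc. ICML*, 2024.

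[6] C. Xie, O. Koyejo, and I. Gupta, "Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance," in *Proc. ICML*, 2019.

[7] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," in *Proc. STOC*, 2017.

[8] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[9] H. Tao, D. Yu, and L. Zhang, "When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds," 2026, *arXiv:2605.06615*.

[10] D. Alistarh, Z. Allen-Zhu, and J. Li, "Byzantine stochastic gradient descent," in *Proc. NeurIPS*, 2018.

[11] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," in *Proc. ICML*, 2019.

[12] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," in *Proc. COLT*, 2023, *arXiv:2310.09157*.

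[13] G. Alberti, "A Lusin type theorem for gradients," *J. Funct. Anal.*, vol. 100, no. 1, 1991.

[14] F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu, "1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs," in *Proc. Interspeech*, 2014.

[15] R. M. Gray, "Oversampled sigma-delta modulation," *IEEE Trans. Commun.*, vol. 35, no. 5, 1987.

[16] N. T. Thao and M. Vetterli, "Deterministic analysis of oversampled A/D conversion and decoding improvement based on consistent estimates," *IEEE Trans. Signal Process.*, vol. 42, no. 3, 1994.
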